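\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\hyb}{\mathrm A_n(\cM)}
\newcommand{\psat}{p_{\mathrm{SAT}}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Sharp bias bounds for SAT-based fiber walks with arbitrary local moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hybrid walk of Scharpfenecker and Windisch approximates conditional $p$-values by alternating local moves on a fiber with proposals from an $\epsilon$-uniform SAT-sampler. Their bound on its stationary bias deteriorates when the local moves mix slowly and does not apply when they fail to connect the fiber. We remove the assumption on the moves and determine the worst-case bias. On a fiber with $N$ tables, the stationary density with respect to the target varies by a factor of at most $\prod_{j=1}^{N-1}(1+\gamma/j)\le(eN)^\gamma$, where $\gamma=2\epsilon/(1-\epsilon)$. The total variation bias is therefore at most $\gamma(1+\ln N)/4$. Two-way tables with structural zeros show that both the exponent $\gamma$ and the order $\epsilon\ln N$ are optimal. The bound extends to samplers that depend on the current table, and for these the product is optimal for every $N$.
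\end{abstract}

\keywords{Metropolis-Hastings; Contingency Tables; Perturbation Bounds; Majorization}

\maketitle

\section{Introduction}

An exact test of a log-linear model compares the observed contingency table with all tables that have the same sufficient statistics. This set, the \emph{fiber}, is usually too large to enumerate. Since the work of Diaconis and Sturmfels~\cite{DS}, it is commonly explored by a Markov chain whose moves come from a Markov basis. Such bases can be out of reach, particularly when there are structural zeros, and smaller sets of moves may leave the fiber disconnected.

Scharpfenecker and Windisch~\cite{SW} address this with a hybrid walk $\hyb$, in which $n-1$ steps with moves from a set $\cM$ are followed by one proposal from a SAT-sampler. The proposal is treated as if it were uniform on the fiber, although it is uniform only up to a factor $1\pm\epsilon$. The stationary distribution $\rho_n$ therefore differs from the target $\rho$. Their main theorem~\cite[Theorem~4.1]{SW}, the closest result to ours, states that
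\begin{equation}\label{e:SW}
\TV{\rho_n-\rho}\le\frac{2\epsilon}{(1-\epsilon)\,(1-c(\cW^{n-1}))}
\qquad\text{if }c(\cW^{n-1})<1,
\end{equation}
where $\cW$ is the local walk and $c$ is the Dobrushin coefficient. The hypothesis forces $\cM$ to connect the fiber. Thus \eqref{e:SW} leaves open the case in which the SAT-steps are needed most.

General perturbation theory gives some information in this case. Bounds based on ergodicity coefficients~\cite{Seneta,Mitrophanov,RSQ} give a bias of order $\epsilon\tau$. Here $N$ is the size of the fiber, and $\tau=N\max_u\rho(u)$ is the relaxation time of a SAT-step with exactly uniform proposals~\cite{Liu}. The entrywise bound of O'Cinneide~\cite{OC} gives a multiplicative error $e^{O(\epsilon N)}$, and the finer bounds of~\cite{TVW} depend on hitting probabilities of the chain. Both $N$ and $\tau$ can be exponential in the number of cells. For Gibbs samplers on weakly dependent graphical models, the relaxation time can be replaced by its square root~\cite{LLS,LSZ}, but general fibers lack that structure.

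We show that the worst-case bias is governed by $\epsilon\ln N$. For every $\cM$ and every $n$, the probability of each event is correct up to a factor $(eN)^{2\epsilon/(1-\epsilon)}$, and this exponent is optimal. The worst total variation bias has order $\min\{1,\epsilon\ln N\}$. We also reduce the generic estimate $O(\epsilon\tau)$ to $O(\epsilon\ln(e\tau))$.

Several tools in the proofs are known. We split the SAT-step along the level sets of $\rho$, as in the comparison of independence and slice samplers by Mira and Tierney~\cite{MT}. We compare distributions by majorization~\cite{MOA}, whose monotonicity along a Markov chain underlies the method of Lov\'asz and Simonovits~\cite{LS}, and we use the Poisson equation as in classical perturbation theory~\cite{Schweitzer}. Logarithmic bounds obtained from the level sets of a potential also occur for electrical flows on expanders~\cite{KM,FKPS}. Our main new ingredient is an explicit density, one for each ordering of the fiber, that majorizes its own image under a SAT-step.

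Section~\ref{s:setting} fixes notation. Section~\ref{s:bounds} states the upper bounds and their consequence for $p$-values, Section~\ref{s:worst} presents the matching examples, and Section~\ref{s:limits} discusses their scope. The theorems are proved in Appendices~\ref{a:upper} and~\ref{a:lower}.

\section{Log-linear models and hybrid fiber walks}\label{s:setting}

Let $A$ be the matrix of sufficient statistics of a log-linear model with $d$ cells, where structural zeros are included as additional constraints. Let $\cF=\{u\in\mathbb N^d:Au=b\}$ be a finite fiber with $N\ge2$ elements. The target distribution on $\cF$ is $\rho(u)\propto1/(u_1!\cdots u_d!)$. The conditional $p$-value is $\rho(E)$, where $E\subseteq\cF$ consists of the tables at least as extreme as the observed one. Distributions are row vectors, and $\nu[g]=\sum_u\nu(u)g(u)$.

The local walk $\cW$ of a finite set of moves $\cM\subset\ker_{\mathbb Z}A$ adds a uniformly chosen element of $\pm\cM$ to the current table $u$. The result $v$ is rejected if it is outside $\cF$, and is otherwise accepted with probability $\min\{1,\rho(v)/\rho(u)\}$. For $\cM=\emptyset$, we let $\cW$ be the identity. Our upper bounds use only that $\rho$ is positive and that $\rho\cW=\rho$.

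Let $q(u,v)$ be the probability that the SAT-sampler proposes $v$ when the walk is at $u$. As in~\cite{SW}, the sampler is \emph{$\epsilon$-uniform}, for $0\le\epsilon<1$, if $q(u,v)=\psat(v)$ does not depend on $u$ and $|N\psat(v)-1|\le\epsilon$ for all $v$. A weaker condition suffices for us. For $\gamma\ge0$, we always write $\kappa=1+\gamma$, and we call the sampler \emph{$\gamma$-balanced} if there is $q_0>0$ such that
\[
q(u,v)\ge q_0\quad\text{for all }u,v,\qquad q(u,v)\le\kappa q_0\quad\text{for all }u\ne v.
\]
This allows samplers that depend on the current table, and samplers that sometimes fail and leave it unchanged. An $\epsilon$-uniform sampler is $\gamma$-balanced with $q_0=(1-\epsilon)/N$ and $\gamma=2\epsilon/(1-\epsilon)$.

A SAT-step has the transition matrix
\[
Q(u,v)=q(u,v)\min\Bigl\{1,\frac{\rho(v)}{\rho(u)}\Bigr\}\qquad(u\ne v),
\]
with the remaining mass on the diagonal. With $K=\cW^{n-1}$, one round of $\hyb$ has the transition matrix $KQ$. All its entries are positive, so it has a unique stationary distribution $\rho_n$. The Dobrushin coefficient of $K$ is $c(K)=\max_{u,v}\TV{K(u,\cdot)-K(v,\cdot)}$.

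We measure the error of a positive distribution $\nu$ by its \emph{distortion}
\[
R(\nu)=\max_{u,v\in\cF}\frac{\nu(u)/\rho(u)}{\nu(v)/\rho(v)}.
\]
The set of all $\nu$ with $R(\nu)\le\Lambda$ is convex. A transition matrix that preserves $\rho$ replaces the values of $\nu/\rho$ by weighted averages, so it cannot increase $R$. Moreover, if an event has odds $x$ under $\rho$, then its odds under $\nu$ are at most $R(\nu)x$. The difference $\frac{Rx}{1+Rx}-\frac{x}{1+x}$ is largest at $x=R^{-1/2}$, which gives the known inequality (see~\cite{CF})
\begin{equation}\label{e:tanh}
\TV{\nu-\rho}\le\frac{\sqrt{R(\nu)}-1}{\sqrt{R(\nu)}+1}=\tanh\Bigl(\frac{\ln R(\nu)}4\Bigr).
\end{equation}

\section{Bounding the bias of SAT-based fiber walks}\label{s:bounds}

\subsection{Arbitrary moves}

Our main result makes no assumption on connectivity or mixing.

\begin{thm}\label{t:main}
Let the SAT-sampler be $\gamma$-balanced. For every set of moves $\cM$ and every $n\ge1$, the stationary distribution of $\hyb$ satisfies
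\begin{equation}\label{e:main}
R(\rho_n)\le\Lambda_N(\gamma):=\prod_{j=1}^{N-1}\Bigl(1+\frac\gamma j\Bigr)\le(eN)^\gamma .
\end{equation}
If the sampler is $\epsilon$-uniform, then
\begin{equation}\label{e:mainTV}
\TV{\rho_n-\rho}\le\min\left\{\tanh\Bigl(\frac{\epsilon\,(1+\ln N)}{2(1-\epsilon)}\Bigr),\ \frac{\epsilon}{2\,(1-c(\cW^{n-1}))}\right\},
\end{equation}
where the second term is omitted if $c(\cW^{n-1})=1$.
\end{thm}
\begin{proof}
See Appendix~\ref{a:upper}.
\end{proof}

The second term in \eqref{e:mainTV} comes from the contraction argument of~\cite{SW} with a better one-step estimate. It improves \eqref{e:SW} by the factor $4/(1-\epsilon)$ wherever \eqref{e:SW} applies. The first term holds in all cases and can be bounded without knowing the fiber. If the SAT-encoding uses $\ell$ bits per cell, then $N\le2^{\ell d}$, so a tolerance $\epsilon$ of order $\delta/(\ell d)$ keeps the bias below $\delta$.

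\subsection{Nearly flat targets}

In a sparse fiber, the products of factorials may vary little, so that $\tau=N\max_u\rho(u)$ is much smaller than $N$. At the cost of a constant in the exponent, $N$ can then be replaced by $\tau$.

\begin{thm}\label{t:tau}
Let the SAT-sampler be $\gamma$-balanced. For every $\cM$ and every $n\ge1$,
\[
R(\rho_n)\le(2e\kappa\tau)^{4\gamma}\qquad\text{and}\qquad\TV{\rho_n-\rho}\le\gamma\ln(2e\kappa\tau).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{a:upper}.
\end{proof}

\subsection{Conditional $p$-values}

A bound on the distortion controls relative errors, so it remains informative for small $p$-values.

\begin{cor}\label{c:p}
Let the SAT-sampler be $\gamma$-balanced, and let $\Lambda$ be the smaller of $\Lambda_N(\gamma)$ and $(2e\kappa\tau)^{4\gamma}$. For $E\subseteq\cF$, the fraction of steps that $\hyb$ spends in $E$ converges almost surely to a number $\hat p$ with
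\[
\Lambda^{-1}\rho(E)\le\hat p\le\Lambda\,\rho(E).
\]
In particular, if $\rho(E)$ is the conditional $p$-value, then $\min\{1,\Lambda\hat p\}$ is a conservative $p$-value.
\end{cor}
\begin{proof}
The ergodic theorem, applied to each position within a round, gives $\hat p=\bar\rho(E)$ with $\bar\rho=\frac1n\sum_{i=0}^{n-1}\rho_n\cW^i$. By Section~\ref{s:setting} and the two theorems, $R(\bar\rho)\le\Lambda$. Since $\bar\rho/\rho$ has mean one under $\rho$, its values lie in $[\Lambda^{-1},\Lambda]$.
\end{proof}

Table~\ref{tab} compares these guarantees with the earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Moves & Error & \cite{SW} & Theorem~\ref{t:main}\\
\midrule
$c<1$ & total variation & $\frac{2\epsilon}{(1-\epsilon)(1-c)}$ & $\frac{\epsilon}{2(1-c)}$\\[5pt]
arbitrary & total variation & none & $\frac{\epsilon(1+\ln N)}{2(1-\epsilon)}$\\[5pt]
arbitrary & distortion & none & $(eN)^{2\epsilon/(1-\epsilon)}$\\
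\bottomrule
\end{tabular}
\medskip
\caption{Upper bounds for $\hyb$ with an $\epsilon$-uniform sampler, where $c=c(\cW^{n-1})$.}\label{tab}
\end{table}

\section{Worst-case study}\label{s:worst}

Without local moves, an $\epsilon$-uniform sampler leads to a stationary distribution proportional to $\rho\,\psat$~\cite[Appendix~A]{SW}. Its distortion is at most $\kappa$. Since local moves preserve $\rho$, one might expect a bound independent of $N$ for the hybrid walk too. The following examples rule this out. In them, local moves carry excess mass from tables that the sampler favours to tables that it disfavours, so that successive errors multiply.

\subsection{A quasi-independence model}\label{s:model}

Index the rows and columns of a two-way table by $0,\dots,N$. Declare every cell a structural zero except $(0,i)$, $(i,0)$ and $(i,i)$ for $1\le i\le N$. Give row $0$ and column $0$ the sum $1$, and give row $i$ and column $i$ the same integer sum $a_i\ge1$.

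The entries at $(0,i)$ and $(i,0)$ must then agree. Hence the fiber consists of $N$ tables $u^1,\dots,u^N$, where $u^i$ has ones at $(0,i)$ and $(i,0)$, the entry $a_i-1$ at $(i,i)$, and the entry $a_j$ at $(j,j)$ for $j\ne i$. Thus $\rho(u^i)\propto a_i$, and every positive rational distribution occurs as a target.

The move $u^i-u^j$ can be applied only at $u^j$. Given a partition of the fiber into \emph{blocks}, we take for $\cM$ all differences of distinct tables in a common block. The blocks are then the connected components of the fiber graph.

\subsection{Results}

\begin{thm}\label{t:lower}
The following hold for the fibers with $N$ tables and the sets of moves described in Section~\ref{s:model}.
\begin{enumerate}
\item[(a)] For all $N\ge2$, $n\ge1$ and $\gamma>0$, the supremum of $R(\rho_n)$ over these instances and all $\gamma$-balanced samplers equals $\Lambda_N(\gamma)$.
\item[(b)] For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for every $N\ge2$, some instance with an $\epsilon$-uniform sampler satisfies
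\[
R(\rho_n)\ge c_\epsilon N^{2\epsilon/(1-\epsilon)}\qquad\text{for all large }n.
\]
\item[(c)] There is an absolute constant $c_0>0$ such that, for all $\epsilon\in(0,1)$ and $N\ge3\cdot10^6$, some instance with an $\epsilon$-uniform sampler satisfies
\[
\TV{\rho_n-\rho}\ge\tanh(c_0\,\epsilon\ln N)\qquad\text{for all large }n.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{a:lower}.
\end{proof}

Together with Theorem~\ref{t:main}, this identifies the accuracy that a sampler needs. Let $N\to\infty$ and $\epsilon=\epsilon_N\le1/2$. The worst-case total variation bias tends to $0$ if and only if $\epsilon\ln N\to0$. It tends to $1$ if and only if $\epsilon\ln N\to\infty$.

\section{Gains, risks and limitations}\label{s:limits}

Theorem~\ref{t:main} separates the choice of moves from the control of the bias. Once $\epsilon\ln N$ is small, basic moves, a lattice basis or any other fixed update that preserves $\rho$ may be chosen for speed alone. The risk shown by Theorem~\ref{t:lower} is that rare SAT-steps do not compensate for an inaccurate sampler. On a disconnected fiber, the bias can persist as $n\to\infty$.

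Our bounds concern the limit of the walk and not the time needed to approach it. They require pointwise control of the sampler, and do not cover samplers that are only close to uniform in total variation. The worst-case tables have large diagonal counts and were designed for the purpose, so typical data may behave much better. Finally, we determine the order of the worst total variation bias, but not its leading constant.

\appendix

\section{Bias of $\hyb$}\label{a:upper}

We first reduce the problem to a statement about a single SAT-step. For a transition matrix $T$ and a function $\psi$ on $\cF$, let
\[
(T^*\psi)(v)=\frac1{\rho(v)}\sum_u\rho(u)\psi(u)T(u,v).
\]
Thus $T^*$ describes the action of $T$ on densities with respect to $\rho$, and $\rho[T^*\psi]=\rho[\psi]$. For positive functions, write $\varphi\preceq\psi$ if
\[
\rho[\varphi]=\rho[\psi]\qquad\text{and}\qquad\rho[(\varphi-t)_+]\le\rho[(\psi-t)_+]\quad\text{for all }t>0.
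\]
Since the means agree, this also gives $\rho[(t-\varphi)_+]\le\rho[(t-\psi)_+]$. Taking $t=\max\psi$ and $t=\min\psi$ shows that
\begin{equation}\label{e:range}
\varphi\preceq\psi\quad\Longrightarrow\quad\min\psi\le\varphi\le\max\psi .
\end{equation}
As $\rho K=\rho$, Jensen's inequality gives $(K^*\varphi-t)_+\le K^*(\varphi-t)_+$. Hence $K^*\varphi\preceq\varphi$.

\begin{lemma}\label{l:compare}
Suppose that for every linear order on $\cF$ there is a positive function $\psi$, nondecreasing in that order, such that $Q^*\psi\preceq\psi$ and $\max\psi\le\Lambda\min\psi$. Then $R(\rho_n)\le\Lambda$.
\end{lemma}
\begin{proof}
Fix $u,v\in\cF$ and put $g=\mathbf 1_u/\rho(u)-\Lambda\mathbf 1_v/\rho(v)$. We must show that $\rho_n[g]\le0$. The matrix $QK$ is positive, because $Q$ is positive and no column of $K$ vanishes. Its stationary distribution is $\mu=\rho_nK$, and $\mu Q=\rho_n$. Thus $Qg-\rho_n[g]$ has mean zero under $\mu$, and the Poisson equation
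\begin{equation}\label{e:poisson}
V-QKV=Qg-\rho_n[g]
\end{equation}
has a solution $V$. Order $\cF$ so that $V$ is nondecreasing. Take the corresponding $\psi$, scaled so that $\rho[\psi]=1$, and put $\varphi=K^*Q^*\psi$. Then $\varphi\preceq Q^*\psi\preceq\psi$.

Let $U$ be a nonempty final segment of the order and let $t=\min_U\psi$. Since $\psi\le t$ outside $U$,
\[
\rho[\mathbf 1_U(\varphi-t)]\le\rho[(\varphi-t)_+]\le\rho[(\psi-t)_+]=\rho[\mathbf 1_U(\psi-t)].
\]
Hence $\rho[\mathbf 1_U\varphi]\le\rho[\mathbf 1_U\psi]$. Up to an additive constant, $V$ is a nonnegative combination of such indicators, so $\rho[\varphi V]\le\rho[\psi V]$. Multiplying \eqref{e:poisson} by $\rho\psi$ and summing gives
\[
0\le\rho[\psi V]-\rho[\varphi V]=(Q^*\psi)(u)-\Lambda\,(Q^*\psi)(v)-\rho_n[g].
\]
By \eqref{e:range}, we conclude that $\rho_n[g]\le\max\psi-\Lambda\min\psi\le0$.
\end{proof}

Next, we decompose the SAT-step. Number the tables so that $\rho(u^1)\ge\dots\ge\rho(u^N)$, and put
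\[
S_k=\{u^1,\dots,u^k\},\qquad\omega_k=\rho(u^k)-\rho(u^{k+1})\ge0,
\]
where $\rho(u^{N+1}):=0$. Then $\sum_kk\omega_k=1$. Let $Q_k$ be the transition matrix on $S_k$ with off-diagonal entries $q(u,v)$ and the remaining mass on the diagonal. All its entries are at least $q_0$, since $Q_k(u,u)\ge q(u,u)$. We have
\begin{equation}\label{e:slices}
\rho(u)Q(u,v)=\sum_{k:\ u,v\in S_k}\omega_kQ_k(u,v).
\end{equation}
Indeed, for $u\ne v$ both sides equal $\min\{\rho(u),\rho(v)\}\,q(u,v)$, and both sides sum to $\rho(u)$ over $v$.

Call a list of $k$ positive numbers \emph{$\chi$-spread} if, whenever $k=r+s$ with $r,s\ge1$, the mean of the $s$ largest is at least $\chi$ times the mean of the $r$ smallest. The next lemma shows that a sufficient spread outweighs the error of the sampler.

\begin{lemma}\label{l:slice}
Let $\psi>0$ and $t>0$. Put $E=\{Q^*\psi>t\}$, $s_k=|S_k\cap E|$ and $r_k=k-s_k$. Then
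\[
\rho[(\psi-t)_+]-\rho[(Q^*\psi-t)_+]=\sum_{k=1}^N\omega_k\Delta_k
\]
for numbers $\Delta_k$ with the following properties.
\begin{enumerate}
\item[(i)] For every $k$, we have $\Delta_k\ge-\gamma\,tq_0r_ks_k$.
\item[(ii)] If the values of $\psi$ on $S_k$ are $\chi$-spread with $\chi\ge\kappa$, then $\Delta_k\ge(1-\kappa/\chi)\,tq_0r_ks_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:slices}, the identity holds with
\[
\Delta_k=H+ts_k-G,\qquad H=\sum_{u\in S_k}(\psi(u)-t)_+,\qquad G=\sum_{u\in S_k}\psi(u)\,Q_k(u,S_k\cap E).
\]
Write $r=r_k$ and $s=s_k$. If $s=0$, then $\Delta_k=H\ge0$. If $r=0$, then $\Delta_k=H-\sum_{u\in S_k}(\psi(u)-t)\ge0$. So assume $r,s\ge1$. Let $\alpha$ be the mean of the $s$ largest values of $\psi$ on $S_k$, and let $\beta$ be the mean of the $r$ smallest. Put
\[
x=1-rq_0,\qquad z=\min\{x,s\kappa q_0\},
\]
so that $0\le z\le x\le1$. We have $Q_k(u,S_k\cap E)\le x$ for all $u\in S_k$, because each of the other $r$ entries in the row is at least $q_0$. For $u\notin E$, only off-diagonal entries contribute, so this quantity is at most $z$. Therefore
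\[
G\le z\sum_{u\in S_k}\psi(u)+(x-z)\sum_{u\in S_k\cap E}\psi(u)\le xs\alpha+zr\beta .
\]

Since $x,z\in[0,1]$, we have $H\ge xs(\alpha-t)+zr(\beta-t)$. Thus
\[
\Delta_k\ge t(s-xs-zr)\ge tq_0rs(1-\kappa),
\]
which is (i). Under the assumption of (ii), $\beta\le\alpha/\chi$. Hence $G\le ys\alpha$ with $y=1-rq_0(1-\kappa/\chi)\in[0,1]$. As $H\ge ys(\alpha-t)$, we obtain $\Delta_k\ge ts(1-y)$, which is (ii).
\end{proof}

It remains to find a monotone function with a small range that is spread on all the sets $S_k$ at once. The following inequality is responsible for the exact constant. For $k=r+s$ with $r,s\ge1$, define
\[
h_i=\frac ir\quad(1\le i\le r),\qquad h_i=\frac{k-i}s\quad(r\le i\le k-1).
\]

\begin{lemma}\label{l:harmonic}
For every permutation $\sigma$ of $\{1,\dots,k-1\}$ and every $1\le l\le r$,
\[
\sum_{i=l}^{k-1}\frac{h_i}{\sigma(i)}\ge\frac{r-l+1}r .
\]
\end{lemma}
\begin{proof}
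First let $l=1$, and put $F(m)=m!/m^m$. Then $F(1)=1$, and $F(m+1)/F(m)=(1+1/m)^{-m}$ decreases in $m$. Comparing products of $s-1$ consecutive ratios gives $F(k-1)/F(r)\le F(s)$. Since $\prod_ih_i=F(r)F(s)$, the inequality of arithmetic and geometric means yields
\[
\sum_{i=1}^{k-1}\frac{h_i}{\sigma(i)}\ge(k-1)\Bigl(\frac{F(r)F(s)}{(k-1)!}\Bigr)^{\frac1{k-1}}=\Bigl(\frac{F(r)F(s)}{F(k-1)}\Bigr)^{\frac1{k-1}}\ge1 .
\]
For general $l$, let $\sigma'$ fix $1,\dots,l-1$ and permute $l,\dots,k-1$ in the same relative order as $\sigma(l),\dots,\sigma(k-1)$. Then $\sigma'(i)\ge\sigma(i)$ for $i\ge l$. Applying the first case to $\sigma'$, we get
\[
\sum_{i\ge l}\frac{h_i}{\sigma(i)}\ge\sum_{i\ge l}\frac{h_i}{\sigma'(i)}\ge1-\sum_{i<l}\frac{i/r}{i}=\frac{r-l+1}r .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:spread}
Let $x_1>0$ and $x_{i+1}\ge(1+\delta_i)x_i$ for $1\le i<k$.
\begin{enumerate}
\item[(i)] If $\delta_i=\gamma/\sigma(i)$ for a permutation $\sigma$ of $\{1,\dots,k-1\}$, then $x_1,\dots,x_k$ is $(1+\gamma)$-spread.
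\item[(ii)] If $\delta_i=4\gamma/k$ for all $i$, then $x_1,\dots,x_k$ is $(1+2\gamma)$-spread.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $k=r+s$, and put $\eta=\gamma$ in case (i) and $\eta=2\gamma$ in case (ii). In both cases,
\[
\sum_{i\ge l}h_i\delta_i\ge\eta\,\frac{r-l+1}r\qquad(1\le l\le r).
\]
In case (i) this is Lemma~\ref{l:harmonic}. In case (ii) it follows from
\[
\sum_{i\ge l}h_i=\frac{r-l+1}r\cdot\frac{r+l}2+\frac{s-1}2\ge\frac{r-l+1}r\cdot\frac k2 .
\]
Let $\alpha$ be the mean of $x_{r+1},\dots,x_k$, let $\beta$ be the mean of $x_1,\dots,x_r$, and set $x_0=0$. All differences $x_l-x_{l-1}$ are nonnegative, so summation by parts gives
\begin{align*}
\alpha-\beta=\sum_{i=1}^{k-1}h_i(x_{i+1}-x_i)
&\ge\sum_{i=1}^{k-1}h_i\delta_ix_i=\sum_{l=1}^{k-1}(x_l-x_{l-1})\sum_{i\ge l}h_i\delta_i\\
&\ge\eta\sum_{l=1}^r(x_l-x_{l-1})\frac{r-l+1}r=\eta\beta .\qedhere
\end{align*}
\end{proof}

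\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix a linear order on $\cF$. It has $N-1$ gaps between consecutive tables. Give a gap the label $j$ if its endpoint farther from $u^1$ in the order is $u^{j+1}$. Each of the labels $1,\dots,N-1$ is used exactly once. Let $\psi$ equal $1$ at the first table, and let it grow by the factor $1+\gamma/j$ across the gap with label $j$. Then $\psi$ is nondecreasing and $\max\psi/\min\psi=\Lambda_N(\gamma)$.

Consider two tables that are consecutive in the order induced on $S_k$. Since $u^1\in S_k$, it does not lie strictly between them. The one farther from $u^1$ is $u^{j+1}$ for some $1\le j\le k-1$, and the gap with label $j$ lies between the two. Different consecutive pairs give different labels. By Lemma~\ref{l:spread}(i), the values of $\psi$ on $S_k$ are $\kappa$-spread.

This holds for all $k$, so Lemma~\ref{l:slice}(ii) gives $Q^*\psi\preceq\psi$. Lemma~\ref{l:compare} now gives $R(\rho_n)\le\Lambda_N(\gamma)$. As $\ln\Lambda_N(\gamma)\le\gamma\sum_{j<N}1/j\le\gamma(1+\ln N)$, this proves \eqref{e:main}. The first bound in \eqref{e:mainTV} follows from \eqref{e:tanh}.

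For the second bound, recall that $\gamma q_0=2\epsilon/N$. For every $E\subseteq\cF$, equation \eqref{e:slices} gives
\[
(\rho Q)(E)-\rho(E)=\sum_k\omega_k\sum_{\substack{u\in S_k\setminus E\\ v\in S_k\cap E}}\bigl(q(u,v)-q(v,u)\bigr)\le\frac{2\epsilon}N\sum_k\omega_k\frac{k^2}4\le\frac\epsilon2 .
\]
From $\rho_n-\rho=(\rho_n-\rho)KQ+(\rho Q-\rho)$ we obtain
\[
\TV{\rho_n-\rho}\le c(K)\TV{\rho_n-\rho}+\frac\epsilon2,
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tau}]
Put $J=\lceil1/(2\kappa\rho(u^1))\rceil$. Then $1\le J\le N$, $N/J\le2\kappa\tau$, and
\[
\theta:=\sum_{k<J}k\omega_k\le(J-1)\rho(u^1)\le\frac1{2\kappa}.
\]
Construct $\psi$ as in the previous proof, but with the factor $1+4\gamma/\max\{j,J\}$ across the gap with label $j$. Then
\[
\ln\frac{\max\psi}{\min\psi}\le4\gamma\Bigl(1+\ln\frac NJ\Bigr)\le4\gamma\ln(2e\kappa\tau).
\]
For $k\ge J$, consecutive values of $\psi$ on $S_k$ have ratio at least $1+4\gamma/k$. By Lemma~\ref{l:spread}(ii), they are $\chi$-spread with $\chi=2\kappa-1$, and $1-\kappa/\chi=\gamma/(2\kappa-1)$.

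Fix $t>0$. In the notation of Lemma~\ref{l:slice}, the numbers $e_k=r_ks_k/(r_k+s_k)$ are nondecreasing in $k$, because $r_k$ and $s_k$ are. We use part (ii) of that lemma for $k\ge J$ and part (i) for $k<J$, and obtain
\begin{align*}
\sum_k\omega_k\Delta_k&\ge\gamma tq_0\Bigl(\frac1{2\kappa-1}\sum_{k\ge J}k\omega_ke_k-\sum_{k<J}k\omega_ke_k\Bigr)\\
&\ge\gamma tq_0e_J\Bigl(\frac{1-\theta}{2\kappa-1}-\theta\Bigr)\ge0 .
\end{align*}
Thus $Q^*\psi\preceq\psi$. Lemma~\ref{l:compare} and \eqref{e:tanh} give the two claims.
\end{proof}

\section{Worst-case examples}\label{a:lower}

We prove Theorem~\ref{t:lower}. For the instances of Section~\ref{s:model}, the local walk is irreducible on each block. It also has a positive diagonal, because the negative of an applicable move is not applicable. Hence $\cW^{n-1}$ converges to the matrix $K_\infty$ that resamples from $\rho$ within the current block.

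The distribution $\rho_n\cW^{n-1}$ is stationary for $Q\cW^{n-1}$. It therefore converges to the stationary distribution $\mu$ of the positive matrix $QK_\infty$. Local steps increase neither the distortion nor the distance to $\rho$, so
\begin{equation}\label{e:liminf}
\liminf_{n\to\infty}R(\rho_n)\ge R(\mu),\qquad\liminf_{n\to\infty}\TV{\rho_n-\rho}\ge\TV{\mu-\rho}.
\end{equation}
The density $f=\mu/\rho$ is constant on blocks. If $E$ is a union of blocks, then $(\mu Q)(E)=\mu(E)$, which reads
\begin{equation}\label{e:cut}
\sum_{u\in E,\ v\notin E}\min\{\rho(u),\rho(v)\}\bigl(f(u)q(u,v)-f(v)q(v,u)\bigr)=0 .
\end{equation}

For (a) and (b), we take $a_i=z^{N-i}$ and let the integer $z$ tend to infinity, keeping the blocks and the sampler fixed. By Theorem~\ref{t:main} and \eqref{e:liminf}, the values of $f$ stay in $[1/\Lambda_N(\gamma),\Lambda_N(\gamma)]$. Along a subsequence, $f$ converges to a positive function $\bar f$, and $R(\mu)\to\max\bar f/\min\bar f$. Suppose that $k<N$ and that $S_k$ is a union of blocks. Dividing \eqref{e:cut} for $E=S_k$ by $\rho(u^{k+1})$ and passing to the limit gives
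\begin{equation}\label{e:ladder}
\bar f(u^{k+1})\sum_{i\le k}q(u^{k+1},u^i)=\sum_{i\le k}\bar f(u^i)\,q(u^i,u^{k+1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:lower}(a)]
Take singleton blocks, so that $\rho_n=\mu$ for all $n$. With $q_0=1/(\kappa N)$, put $q(u^i,u^j)=\kappa q_0$ for $j>i$ and $q(u^i,u^j)=q_0$ for $j<i$. The mass left for the diagonal is at least $1/N\ge q_0$, so the sampler is $\gamma$-balanced. Equation \eqref{e:ladder} becomes
\[
k\bar f(u^{k+1})=\kappa\sum_{i\le k}\bar f(u^i).
\]
Subtracting consecutive equations gives $\bar f(u^{k+1})=(1+\gamma/k)\bar f(u^k)$. Hence $\bar f(u^N)/\bar f(u^1)=\Lambda_N(\gamma)$, which matches the upper bound of Theorem~\ref{t:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(b)]
Put $\gamma=2\epsilon/(1-\epsilon)$, and let $L$ be the largest integer with $L(L+1)\le N$. Then $N\le6L^2$. Split the first $L(L+1)/2$ tables into consecutive blocks $C_1,\dots,C_L$ with $|C_l|=l$. In each of these blocks, let $\psat$ equal $(1+\epsilon)/N$ on the first table and $(1-\epsilon)/N$ on the others. The remaining tables form one more block and share the remaining probability equally. They make up at least half of the fiber, so the sampler is $\epsilon$-uniform.

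Write $\bar f_l$ for the value of $\bar f$ on $C_l$, and put $Z_l=l(l+1)/2+\gamma l$. For $1\le l<L$, equation \eqref{e:ladder} with $S_k=C_1\cup\dots\cup C_l$ reads
\[
Z_l\bar f_{l+1}=\kappa\sum_{i\le l}i\bar f_i .
\]
Subtracting consecutive equations and using $Z_l-Z_{l-1}=l+\gamma$, we find
\[
\ln\frac{\bar f_{l+1}}{\bar f_l}=\ln\Bigl(1+\frac{\gamma(l-1)}{Z_l}\Bigr)=\frac{2\gamma}l+O_\gamma(l^{-2}).
\]
Thus $\ln(\bar f_L/\bar f_1)\ge2\gamma\ln L-O_\gamma(1)\ge\gamma\ln N-O_\gamma(1)$. Fixing a large $z$ in the subsequence and applying \eqref{e:liminf} proves the claim.
\end{proof}

In these two examples, the distorted tables have little mass. For (c), we use many light tables to create a large density ratio between two heavy ones.

\begin{proof}[Proof of Theorem~\ref{t:lower}(c)]
An $\epsilon'$-uniform sampler is also $\epsilon$-uniform when $\epsilon'\le\epsilon$. At the cost of a factor $10$ in $c_0$, we may therefore assume $\epsilon\le1/10$. Then $\lambda=\ln\frac{1+\epsilon}{1-\epsilon}$ satisfies $2\epsilon<\lambda\le\frac13\ln2$. Put $B=1000$, and let $L\ge1$ be the largest integer with $3B^{2L}\le N$. Then $\ln N\le29L$.

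\emph{The instance.} We describe $\rho$ by unnormalized weights $w$. For $1\le l\le L$, \emph{level} $l$ consists of two sets $D_l^-$ and $D_l^+$ of $B^{L+l}$ tables each, with
\[
w=B^{-2(L+l)}\qquad\text{and}\qquad\psat=\frac{1\pm\epsilon}N\qquad\text{on }D_l^\pm .
\]
Two heavy tables $y_0,y_L$ have $\psat=1/N$ and weights $w(y_0)\ge w(y_L)=B^{-L}$, where $w(y_0)$ is chosen below. This uses at most $3B^{2L}$ tables. Any others are \emph{padding}, with $\psat=1/N$ and a sufficiently small positive rational weight. The levels have total weight less than $2B^{-L}/(B-1)$. We may thus assume that all tables other than $y_0,y_L$ together weigh at most $B^{-L}$. The blocks are
\[
C_0=\{y_0\}\cup D_1^-,\qquad C_l=D_l^+\cup D_{l+1}^-\quad(0<l<L),
\]
and $C_L$, which consists of $D_L^+$, $y_L$ and the padding. Let $f_l$ be the value of $f$ on $C_l$.

Fix $1\le l\le L$ and consider the pairs $(u,v)\in C_i\times C_j$ with $i<l\le j$. For such a pair, write $w_{uv}=\min\{w(u),w(v)\}$ and $m_{uv}=j-i$. The sum of $w_{uv}$ over $D_l^-\times D_l^+$ is exactly $1$. If $P_l$ denotes the set of all the other pairs, then \eqref{e:cut} becomes
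\begin{equation}\label{e:series}
(1-\epsilon)f_l-(1+\epsilon)f_{l-1}=\sum_{(u,v)\in P_l}w_{uv}\bigl(f(u)N\psat(v)-f(v)N\psat(u)\bigr).
\end{equation}

\emph{The other pairs have small weight.} We claim that
\begin{equation}\label{e:small}
\sum_{(u,v)\in P_l}w_{uv}2^{m_{uv}}\le\frac1{20}.
\end{equation}
No pair in $P_l$ lies within a single level. Pairs between levels $i<j$ occur only if $i\le l\le j$. They have total weight at most $4B^{i-j}$ and satisfy $m_{uv}\le j-i+1$. There are at most $m+1$ such choices of $i,j$ with $j-i=m$, so these pairs contribute at most
\[
8\sum_{m\ge1}(m+1)(2/B)^m<0.033 .
\]
Pairs containing $y_0$ or $y_L$ contribute at most $3B^{-L}2^L\le0.006$. All remaining pairs contain a padding table, and their contribution can be made as small as we wish. This proves \eqref{e:small}.

\emph{The density grows geometrically.} Multiply the right side of each equation \eqref{e:series} by a parameter $\vartheta\in[0,1]$. The resulting equations are the balance equations, across all cuts between consecutive states, of an irreducible continuous-time chain on $\{0,\dots,L\}$. They have a positive solution, unique up to scale. For this solution, the numbers $\xi_l=\ln(f_l/f_{l-1})$ and $\xi=\max_l|\xi_l|$ are continuous in $\vartheta$. At $\vartheta=0$, every $\xi_l$ equals $\lambda$.

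Suppose that $\xi\le2\lambda$, and divide the $l$-th equation by $\sqrt{(1-\epsilon^2)f_{l-1}f_l}$. The left side becomes $2\sinh((\xi_l-\lambda)/2)$. Since $N\psat/\sqrt{1-\epsilon^2}$ takes values in $[e^{-\lambda/2},e^{\lambda/2}]$, the bracket belonging to $(u,v)$ becomes $e^x-e^y$ with
\[
|x|+|y|\le\lambda+m_{uv}\xi\le3\lambda m_{uv}.
\]
By convexity and $3\lambda\le\ln2$,
\[
|e^x-e^y|\le e^{|x|+|y|}-1\le e^{3\lambda m_{uv}}-1\le\frac{3\lambda}{\ln2}\,2^{m_{uv}} .
\]
Together with \eqref{e:small}, this gives $|\xi_l-\lambda|\le3\lambda/(20\ln2)\le\lambda/2$ for all $l$. Hence $\xi$ never lies in $(3\lambda/2,2\lambda]$. By continuity, $\xi\le3\lambda/2$ for all $\vartheta\in[0,1]$. In particular, the last estimate applies at $\vartheta=1$, and
\[
f_l\ge e^{\lambda/2}f_{l-1}\qquad(1\le l\le L).
\]

\emph{Choice of the remaining weight.} Put $E=\cF\setminus C_0$ and
\[
\Gamma=\sum_{u\in E}\frac{w(u)}{w(E)}\,\frac{f(u)}{f_0}.
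\]
We have $f\ge f_0$, and $y_L$ carries at least half of the weight of $E$. Therefore $\Gamma\ge(1+e^{\lambda L/2})/2\ge e^{\lambda L/4}$.

As long as $w(y_0)\ge w(y_L)$, the equations \eqref{e:series} do not depend on $w(y_0)$, and so neither does $\Gamma$. Choose $w(y_0)$ such that $w(C_0)=\sqrt\Gamma\,w(E)$. This is admissible, because $E\supseteq D_1^+\cup\{y_L\}$ implies $w(y_0)\ge w(E)-w(D_1^-)\ge w(y_L)$. The odds of $E$ are then $\Gamma^{-1/2}$ under $\rho$ and $\Gamma^{1/2}$ under $\mu$. Consequently,
\[
\mu(E)-\rho(E)=\tanh\Bigl(\frac{\ln\Gamma}4\Bigr)\ge\tanh\Bigl(\frac{\lambda L}{16}\Bigr)>\tanh\Bigl(\frac{\epsilon\ln N}{232}\Bigr).
\]
The strict inequality persists when $w(y_0)$ is replaced by a slightly larger rational number. Section~\ref{s:model} realizes the resulting weights as a fiber, and \eqref{e:liminf} completes the proof.
\end{proof}

\end{document}
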